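\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,times}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathsf{L}}
\newcommand{\Mix}{\mathsf{M}}
\newcommand{\Bary}{\mathsf{B}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bias}{Bias}

\title{When Is a Barycenter a Mixture?\\
Exact Limits of Asymptotically Unbiased\\ Synthetic Control Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control methods (SCMs) represent a treated unit as a weighted average of untreated units. Three kinds of average are in use: a linear combination of outcomes, a Wasserstein barycenter of their distributions, and a mixture of their distributions. In this study, we ask when the mixture model and one of the other two can fit the same data exactly, and we determine all possible pairs of weights. Apart from trivial cases, the weights never agree. With three or more untreated units, every disagreement occurs. With two, a nontrivial barycenter on the line is never a mixture, but in dimension two or higher, the barycenter with weight $w$ can equal the mixture with weight $v$ if and only if $0<|v-w|<w(1-w)$. Thus, a Wasserstein geodesic can cross its own chord. We then find the exact minimax asymptotic bias of treatment effect estimation when it is unknown which distributional model holds. For outcomes in $[0,1]^d$, it is $0$ with two untreated units and $d=1$, it is $1/8$ with two untreated units and $d\geq2$, and it is $1/2$ with three or more. We give estimators that attain these values.
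\end{abstract}

\section{Introduction}
Synthetic control methods \citep[SCMs,][]{AG2003,ADH2010} estimate the effect of an intervention on one unit by comparing that unit with a weighted average of untreated units. The synthetic control (SC) weights are fitted before the intervention and are assumed to remain valid afterward. A good pre-treatment fit is the usual evidence that the weights are right.

The meaning of ``weighted average'' depends on the method. The classical SCM averages outcomes. The distributional SCM (DiSCo) of \citet{Gunsilius2023} averages quantile functions, which gives a Wasserstein barycenter. The moment matching SCM (MMSCM) of \citet{KO2023} averages distribution functions, which gives a mixture. \citet{KO2023} treat the three as closely related. They present MMSCM as a simpler form of DiSCo, and a corollary to their convergence theorem states that MMSCM also recovers the weights of a perfect classical fit.

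This raises a basic question. \emph{If a treated unit is exactly a mixture of the untreated units, and also exactly their barycenter or linear combination, how must the two weight vectors be related?} The answer decides whether an estimator can be asymptotically unbiased under both models. If both can fit with different weights, then the same observations support two different treatment effects.

We answer this question in every dimension and for every number of untreated units. The most delicate case is that of two untreated units. Their barycenters form a Wasserstein geodesic, and their mixtures form the chord with the same endpoints. On the line, these curves meet only at the endpoints. We show that they can cross in the plane, and we find the exact set of crossing parameters. The proof constructs a random gradient iteration that favors ascent at every step but moves downhill in the long run.

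This study makes three contributions:
\begin{itemize}
\item Classifying the pairs of weights with which two of the models can fit simultaneously (Theorem~\ref{thm:main}).
\item Showing that, under a perfect classical fit, MMSCM can converge to any prescribed wrong weights that use at least two units (Corollary~\ref{cor:mmscm}).
\item Determining the minimax asymptotic bias under model uncertainty, together with estimators that attain it (Theorem~\ref{thm:bias} and Table~\ref{tab:bias}).
\end{itemize}

Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:recap} recalls the three models. Section~\ref{sec:ident} states the classification. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses the scope of the results. The main proofs are in the appendices.

\textbf{Related work.}
Existing results on asymptotic unbiasedness fix one model. In a linear factor model, \citet{FP2021} show that least squares is biased under imperfect fit, and \citet{Fry2024} removes the bias with instruments. \citet{Shi2022} derive mixture structure from individual-level assumptions. \citet{KO2023} estimate mixture weights from moments, and \citet{Liu2026} estimates them with a Wasserstein-1 criterion. \citet{GHL2024} extend the barycentric approach to multivariate outcomes.

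\citet{Gunsilius2023} and \citet{Liu2026} compare the two distributional models through examples in which one fits and the other fails. In such examples, the data reveal the model. We study whether both can fit.

The closest mathematical result that we know concerns \emph{equal} weights. Averaging quantiles gives the same mean as averaging distribution functions, but a smaller variance \citep{Lichtendahl2013}. To our knowledge, the case of unequal weights has not been studied, either for SCMs or for the displacement interpolations of \citet{McCann1997} and the barycenters of \citet{AC2011}.

Our planar construction borrows two ideas. Motion against an applied bias is known in physics as absolute negative mobility \citep{Eichhorn2002}. Polynomial tails caused by runs of expanding steps are familiar from random affine recursions \citep{Kesten1973}. We prove the versions that we need directly.

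\begin{table}[t]
\centering
\caption{Minimax asymptotic bias with $J$ untreated units and outcomes in $[0,1]^d$. The value $1/2$ is attained by ignoring the untreated units.}
\label{tab:bias}
\begin{tabular}{lccc}
\toprule
What is known about the model & $J=2,\ d=1$ & $J=2,\ d\geq2$ & $J\geq3$\\
\midrule
The model is known & $0$ & $0$ & $0$\\
Mixture or barycenter & $0$ & $1/8$ & $1/2$\\
Mixture or perfect linear fit & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\label{sec:setting}
Unit $0$ is treated, and units $1,\dots,J$ are untreated, where $J\geq2$. There are $T_0$ pre-treatment periods and one post-treatment period $T=T_0+1$. Let $\Delta^J$ be the probability simplex in $\R^J$. Sums over $j$ run over the untreated units.

\subsection{Potential Outcomes}
Let $Y^I_{j,t}$ and $Y^N_{j,t}$ be the outcomes with and without the intervention. They take values in $[0,1]^d$. The first coordinate, written $[\,\cdot\,]_1$, is the outcome of interest. Any other coordinates are further outcomes or covariates, and they are modeled jointly with the first.

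The vectors $(Y^N_{0,t},\dots,Y^N_{J,t})$, $t\leq T_0$, form an initial segment of a stationary ergodic process. The law of the period-$T$ outcomes does not depend on $T_0$, and it may differ from the pre-treatment law.

\subsection{Observations}
We observe all pre-treatment outcomes and $(Y^I_{0,T},Y^N_{1,T},\dots,Y^N_{J,T})$. We write $\widehat P_j$ for the empirical pre-treatment distribution of unit $j$.

\subsection{Treatment Effect}
The target is $\tau=\E[Y^I_{0,T}-Y^N_{0,T}]_1$. For a class $\mathcal P$ of data-generating processes, the \emph{minimax asymptotic bias} is
\[
\Bias(\mathcal P)=\inf_{\widehat\tau}\ \sup_{\mathcal P}\ \limsup_{T_0\to\infty}\big|\E\widehat\tau-\tau\big|,
\]
where the infimum is over all sequences of integrable functions of the observations.

\section{Recap of SCMs}
\label{sec:recap}
Consider one period without intervention. Write its outcomes as $(Y_0,\dots,Y_J)$, with marginal laws $P_0,\dots,P_J$, and let $W_p$ be the $p$-Wasserstein distance. For $\bm u\in\Delta^J$, the three models are
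\begin{align*}
\Lin(\bm u):&\quad Y_0=\textstyle\sum_j u_jY_j\ \text{ almost surely};\\
\Bary(\bm u):&\quad P_0\ \text{ minimizes }\ \nu\mapsto\textstyle\sum_j u_jW_2^2(\nu,P_j);\\
\Mix(\bm u):&\quad P_0=\textstyle\sum_j u_jP_j.
\end{align*}
Relation $\Lin$ is the perfect fit of the classical SCM. For $d=1$, relation $\Bary$ says that $F_0^{-1}=\sum_ju_jF_j^{-1}$, where $F_j$ is the distribution function of $P_j$ \citep{AC2011}. This is the model of DiSCo. Relation $\Mix$ is the model of MMSCM, which for $d=1$ minimizes
\begin{equation}
\label{eq:mm}
\sum_{\gamma=1}^G\omega_\gamma\Big|\int y^\gamma\,d\Big(\widehat P_0-\sum_ju_j\widehat P_j\Big)\Big|
\end{equation}
over $\bm u\in\Delta^J$, with fixed $\omega_\gamma>0$.

We use the following standard fact.
\begin{lemma}
\label{lem:glue}
Suppose that $\Bary(\bm u)$ holds. Every coupling of $P_0,\dots,P_J$ in which each pair $(Y_0,Y_j)$ is $W_2$-optimal satisfies $\Lin(\bm u)$. In particular, each of the three relations implies $\E Y_0=\sum_ju_j\E Y_j$.
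\end{lemma}
\begin{proof}
Such couplings exist by gluing. Replacing $Y_0$ with $\overline Y=\sum_ju_jY_j$ lowers $\sum_ju_j\E|Y_0-Y_j|^2$ by $\E|Y_0-\overline Y|^2$, which must therefore vanish.
\end{proof}

\section{Identification and Conflicting Weights}
\label{sec:ident}
From now on, $\bm v$ denotes mixture weights, and $\bm w$ denotes linear or barycentric weights.

\subsection{The Weights Cannot Agree}
We begin with a quantitative form of the familiar variance comparison.
\begin{proposition}
\label{prop:gap}
Suppose that $\Lin(\bm w)$ holds, that $\supp\bm w\subset\supp\bm v$, and that $P_0$ and $\sum_jv_jP_j$ have the same moments of order at most two. Then
\[
\sum_jv_j\E|Y_j-Y_0|^2\leq4\,\E|Y_0-\E Y_0|^2\sum_{j:v_j>0}\frac{(w_j-v_j)^2}{v_j}.
\]
In particular, $\Lin(\bm w)$ and $\Mix(\bm w)$ together imply $Y_j=Y_0$ almost surely for all $j\in\supp\bm w$.
\end{proposition}
\begin{proof}
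Translate all outcomes so that $\E Y_0=0$. Since $\sum_jv_j\E|Y_j|^2=\E|Y_0|^2$ and $\sum_jw_j(Y_j-Y_0)=0$, the left side equals $-2\E[Y_0\cdot\sum_j(v_j-w_j)(Y_j-Y_0)]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Classification of Compatible Weights}
We call a weight vector \emph{proper} if it has at least two positive entries. This sets aside only the case in which one untreated unit replicates the treated unit.

\begin{definition}
A pair $(\bm w,\bm v)$ is \emph{$\Bary$-compatible} if there are outcomes in $[0,1]^d$ for which $\bm w$ is the only element of $\Delta^J$ satisfying $\Bary$, and $\bm v$ is the only element satisfying $\Mix$. We define \emph{$\Lin$-compatible} in the same way.
\end{definition}

Because of the uniqueness requirement, each model fits exactly and identifies its own weights. A disagreement cannot be attributed to collinearity.

\begin{theorem}
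\label{thm:main}
Let $\bm w,\bm v\in\Delta^J$ be proper, and let $m=|\supp\bm w\cup\supp\bm v|$.
\begin{enumerate}
\item[(i)] The pair is $\Lin$-compatible if and only if $\bm w\neq\bm v$.
\item[(ii)] If $m\geq3$, the pair is $\Bary$-compatible if and only if $\bm w\neq\bm v$.
\item[(iii)] If $m=2$ and $d=1$, the pair is not $\Bary$-compatible.
\item[(iv)] If $m=2$ and $d\geq2$, the pair is $\Bary$-compatible if and only if
\[
0<|v_i-w_i|<w_i(1-w_i),
\]
where $i$ is either of the two indices in the support.
\end{enumerate}
In all of our examples for (ii) and (iv), the barycenter is unique.
\end{theorem}
The proof is in Appendices~\ref{app:main} and \ref{app:plane}.

\begin{corollary}
\label{cor:mmscm}
Let $d=1$, and let $\bm w\neq\bm v$ be proper. There is an i.i.d.\ pre-treatment panel with a perfect linear fit, at the unique weights $\bm w$, on which the MMSCM weights converge almost surely to $\bm v$. This holds for every sufficiently large fixed $G$ and all $\omega_\gamma>0$.
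\end{corollary}
Thus, a perfect linear fit is not a special case of the mixture model, and the corollary of \citet{KO2023} mentioned above does not hold. There is no conflict with consistency under the mixture model, since $\bm v$ is the correct mixture weight in these examples.

\subsection{Why the Dimension Matters}
We describe the idea behind part (iv) informally. Let $w$ and $v$ be the weights on unit~1, with $v>w$. A barycenter is carried to its two endpoints by maps of the form
\[
z\mapsto z+(1-w)\nabla\psi(z),\qquad z\mapsto z-w\nabla\psi(z).
\]
It is also the $v$-mixture exactly when it is invariant for the Markov chain that applies these maps with probabilities $v$ and $1-v$. The mean step is $(v-w)\nabla\psi$, which always points uphill. On the line, this prevents any nontrivial equilibrium.

In the plane, the chain can move slowly along a ridge. At speed $\epsilon$, it gains height of order $\epsilon^2$ per step. Small ripples push it slightly off the ridge. Each descent step can then multiply the displacement by almost $1/(1-w)$, and it occurs with probability $1-v$. A fall of fixed size therefore occurs at a rate of roughly $\epsilon^\kappa$, where $\kappa=\log(1-v)/\log(1-w)$. Falls outweigh the climb when $\kappa<2$, that is, when $v-w<w(1-w)$. A separate coupling argument shows that no construction can pass this threshold.

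\section{SCM under Model Uncertainty}
\label{sec:est}
\subsection{Core Assumptions}
For $\mathsf R\in\{\Lin,\Bary,\Mix\}$, let $\mathcal P_{\mathsf R}$ be the class of processes in Section~\ref{sec:setting} with two properties. First, the pre-treatment law satisfies $\mathsf R(\bm u)$ for exactly one $\bm u\in\Delta^J$. Second, $(Y^N_{0,T},\dots,Y^N_{J,T})$ satisfies $\mathsf R(\bm u)$ for the same $\bm u$.

\subsection{Estimation of SC Weights}
Given weights $\widehat{\bm u}\in\Delta^J$, we use the usual estimator
\begin{equation}
\label{eq:tau}
\widehat\tau=\Big[Y^I_{0,T}-\sum_j\widehat u_jY^N_{j,T}\Big]_1.
\end{equation}
For $J=2$, we define weights $(\widehat u,1-\widehat u)$ that do not require a choice between $\Bary$ and $\Mix$. If $\widehat P_1=\widehat P_2$, set $\widehat u=1/2$.

\textbf{Scalar outcomes.} Set
\begin{equation}
\label{eq:w1}
\widehat u=\min\big\{1,\ W_1(\widehat P_0,\widehat P_2)/W_1(\widehat P_1,\widehat P_2)\big\}.
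\end{equation}
The distance $W_1$ is the area between two distribution functions, and also the area between their inverses. It therefore treats the two models alike.

\textbf{Vector outcomes.} Let $\widehat v$ be the weight on unit~1 that minimizes \eqref{eq:mm}, with the sum taken over all multi-indices $\gamma$ and $\omega_\gamma=2^{-|\gamma|}$. Let
\begin{equation}
\label{eq:w2}
\widehat w=\frac12+\frac{W_2^2(\widehat P_0,\widehat P_2)-W_2^2(\widehat P_0,\widehat P_1)}{2W_2^2(\widehat P_1,\widehat P_2)}.
\end{equation}
Take the point of $[\widehat w-1/8,\widehat w+1/8]$ nearest to $\widehat v$, and truncate it to $[0,1]$ to obtain $\widehat u$.

\subsection{Convergence Analysis}
\begin{theorem}
\label{thm:bias}
For all $J\geq2$ and $d\geq1$, we have $\Bias(\mathcal P_\Lin)=\Bias(\mathcal P_\Bary)=\Bias(\mathcal P_\Mix)=0$, whereas
\[
\Bias(\mathcal P_\Mix\cup\mathcal P_\Lin)=\frac12,\qquad
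\Bias(\mathcal P_\Mix\cup\mathcal P_\Bary)=
\begin{cases}
0&\text{if }J=2,\ d=1,\\
1/8&\text{if }J=2,\ d\geq2,\\
1/2&\text{if }J\geq3.
\end{cases}
\]
In the last formula, the two estimators above attain $0$ and $1/8$. The value $1/2$ is attained by $[Y^I_{0,T}]_1-1/2$.
\end{theorem}
The proof is in Appendix~\ref{app:bias}.

\section{Discussion}
\label{sec:disc}
\subsection{Scope of the Lower Bounds}
The lower bounds compare two processes whose observations have identical laws. They remain valid if the population distributions are known, so individual-level data do not remove them. Relations $\Bary$ and $\Mix$ involve only marginals, so the bounds for their union also hold when the units are independent.

The bounds are worst-case statements, and we do not claim that simultaneous exact fits are typical. When only one relation fits, the population distribution identifies the model. When both fit, the post-treatment counterfactual means differ by $\sum_j(w_j-v_j)\E Y^N_{j,T}$, whatever the post-treatment laws of the untreated units are. In that case, the choice of model must rest on substantive knowledge.

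\subsection{Regularity of the Examples}
For $d=1$, the examples in Theorem~\ref{thm:main}(ii) have densities that are bounded above and away from zero. The planar examples in part (iv) are compactly supported, and their optimal maps are bi-Lipschitz. We do not know whether they can be chosen to have densities.

\section{Conclusion}
This study determined when a mixture can coincide with a barycenter or a linear combination of the same units. Proper weights must then differ, and their difference is unrestricted except for barycenters of two units. This classification gives the exact cost of not knowing the distributional model. Asymptotic unbiasedness under both models is possible only with two untreated units and a scalar outcome.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
All three relations are preserved by similarities and by embedding into a higher dimension. For $\Bary$, this follows because projecting a competitor onto the subspace containing the $P_j$ lowers its cost, strictly so unless it already lies there. We may therefore construct bounded examples in the lowest dimension.

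\subsection{Necessity}
\label{app:nec}
If $\bm w=\bm v$, then Lemma~\ref{lem:glue} and Proposition~\ref{prop:gap} give $P_0=P_j$ for all $j\in\supp\bm w$. This contradicts the uniqueness of $\bm v$.

Let $m=2$. Label the two units $1$ and $2$, and write $w=w_1$ and $v=v_1$. Both lie in $(0,1)$, and uniqueness gives $P_1\neq P_2$.

For $d=1$, we have $W_1(P_i,P_j)=\int|F_i-F_j|=\int|F_i^{-1}-F_j^{-1}|$. Hence either of $\Bary(u,1-u)$ and $\Mix(u,1-u)$ implies
\begin{equation}
\label{eq:area}
W_1(P_0,P_2)=u\,W_1(P_1,P_2).
\end{equation}
Thus $w=v$, which was excluded. This proves (iii).

For general $d$, let $D=W_2(P_1,P_2)$. Interpolating an optimal coupling gives barycentric cost at most $w(1-w)D^2$. The triangle inequality shows that this is minimal, and that $\Bary(w,1-w)$ forces
\begin{equation}
\label{eq:geo}
W_2(P_0,P_2)=wD,\qquad W_2(P_0,P_1)=(1-w)D.
\end{equation}
Take a coupling as in Lemma~\ref{lem:glue}. Then $\E|Y_1-Y_2|^2=D^2$, and the events $\{Y_0\neq Y_1\}$, $\{Y_0\neq Y_2\}$, and $\{Y_1\neq Y_2\}$ coincide almost surely. Let $q>0$ be their probability. Any optimal coupling of $(P_0,P_2)$ can be glued to the same pair $(Y_0,Y_1)$, so every such coupling has off-diagonal mass $q$.

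Let $Y'$ equal $Y_1$ with probability $v$ and $Y_2$ otherwise, using an independent coin. Under $\Mix$, the pair $(Y',Y_2)$ couples $P_0$ and $P_2$. Its cost is $vD^2$, and its off-diagonal mass is $vq<q$. It is therefore not optimal, and $w^2<v$. By symmetry, $(1-w)^2<1-v$. Together these say $|v-w|<w(1-w)$.

\subsection{Three or More Units}
Let $m\geq3$ and $\bm w\neq\bm v$. Let $\mathcal H$ be the space of Lipschitz functions on $[0,1]$ that vanish at both endpoints, with the supremum norm. For $q\in\mathcal H$ with $\Lip(q)<1$, define $Iq=(\id+q)^{-1}-\id$. If $q$ and $\widetilde q$ have Lipschitz constants at most $\theta<1/2$, the identity $Iq=-q\circ(\id+Iq)$ gives
\begin{equation}
\label{eq:inv}
\Lip(Iq)\leq\frac{\Lip(q)}{1-\theta},\qquad
\|Iq-I\widetilde q\|\leq\frac{\|q-\widetilde q\|}{1-\theta},\qquad
\|Iq+q\|\leq\Lip(q)^2.
\end{equation}
Call $\bm q\in\mathcal H^J$ a \emph{solution} if each $\Lip(q_j)\leq1/2$ and
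\[
\bm w\cdot\bm q\equiv0,\qquad\bm v\cdot I\bm q\equiv0,
\]
where $I$ acts coordinatewise. Given a solution, let $Y_0$ be uniform on $[0,1]$ and put $Y_j=Y_0+q_j(Y_0)$. Then $F_j^{-1}=\id+q_j$ and $F_j=\id+Iq_j$. For every $\bm u\in\Delta^J$, it follows that
\begin{equation}
\label{eq:rel}
\Lin(\bm u)\iff\Bary(\bm u)\iff\bm u\cdot\bm q\equiv0,\qquad
\Mix(\bm u)\iff\bm u\cdot I\bm q\equiv0.
\end{equation}

\textbf{Existence.} Relabel so that $w_1<v_1$ and $w_2>v_2$. Choose $\theta\in(0,1/2)$ with
\[
\rho=\frac{w_1v_2}{v_1w_2(1-\theta)^2}<1.
\]
Fix $\bm c\perp\bm w,\bm v$, and set $q_j(x)=\epsilon c_jx(1-x)$ for $j\geq3$. Given $q_1$, define
\[
q_2=-\frac1{w_2}\sum_{j\neq2}w_jq_j,\qquad
\Gamma q_1=I\Big(-\frac1{v_1}\sum_{j\geq2}v_jIq_j\Big).
\]
As long as the arguments of $I$ have Lipschitz constants at most $\theta$, \eqref{eq:inv} shows that $\Gamma$ contracts the supremum norm by the factor $\rho$, and that $\Lip(\Gamma q_1)\leq\rho\Lip(q_1)+C\epsilon$. For small $\epsilon$, the map $\Gamma$ is therefore a contraction of the complete set $\{q_1\in\mathcal H:\Lip(q_1)\leq C\epsilon/(1-\rho)\}$. Its fixed point gives a solution, because $I$ is an involution.

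By \eqref{eq:inv}, this solution has $\bm v\cdot\bm q=O(\epsilon^2)$. Since $w_1v_2\neq w_2v_1$, solving for $q_1$ and $q_2$ gives
\begin{equation}
\label{eq:first}
\bm q(x)=\epsilon x(1-x)\bm c+O(\epsilon^2),\qquad I\bm q(x)=-\epsilon x(1-x)\bm c+O(\epsilon^2).
\end{equation}

\textbf{Uniqueness of the weights.} Let $E\subset\R^J$ be the span of the values $\bm q(x)$ over all solutions and all $x$. Let $E'$ be the corresponding span of $I\bm q(x)$. Subspaces of $\R^J$ are closed, so \eqref{eq:first} gives $\{\bm w,\bm v\}^\perp\subset E\subset\bm w^\perp$.

Suppose that $E=\{\bm w,\bm v\}^\perp$. Then every solution satisfies $\Lin(\bm v)$ and $\Mix(\bm v)$. Proposition~\ref{prop:gap} gives $q_j\equiv0$ for all $j\in\supp\bm v$. Thus $E^\perp=\mathrm{span}\{\bm w,\bm v\}$ contains two coordinate vectors, which contradicts $m\geq3$. Hence $E=\bm w^\perp$. The same argument, using $\Lin(\bm w)$ and $\Mix(\bm w)$, gives $E'=\bm v^\perp$.

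Choose finitely many solutions $\bm q^{(0)},\dots,\bm q^{(n-1)}$ that generate both spans. Concatenate them by setting
\[
\bm q(x)=n^{-1}\bm q^{(k)}(nx-k)\qquad\text{for }k/n\leq x\leq(k+1)/n.
\]
Concatenation commutes with $I$, so $\bm q$ is a solution. Its values span $\bm w^\perp$, and those of $I\bm q$ span $\bm v^\perp$. By \eqref{eq:rel}, both weight vectors are unique. This proves (ii), and also (i) when $m\geq3$.

\subsection{Two Units}
\label{app:two}
Let $m=2$. It suffices to treat $J=2$. Indeed, in any example with $w\neq v$, Lemma~\ref{lem:glue} gives $\E Y_0=\E Y_1=\E Y_2$. Scale the example into $[0,1/2]^d$, and give every other unit the constant outcome $(1,\dots,1)$. Matching means then forces zero weight on those units.

By swapping the labels, assume that $v>w$. Let $H$ be a random variable with
\begin{equation}
\label{eq:H}
\Pr(H=1-w)=v,\qquad\Pr(H=-w)=1-v.
\end{equation}
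Then $\E H=v-w>0$, so $\E\log(1+\delta H)>0$ for small $\delta>0$. We use a standard drift criterion \citep[see][]{MT2009}.

\begin{lemma}
\label{lem:drift}
Let $(Z_n)$ be a Feller chain on an open set $\Omega\subset\R^d$. Let $\Lambda:\Omega\to[0,\infty)$ be continuous with compact sublevel sets, and suppose that $|\Lambda(Z_1)-\Lambda(Z_0)|$ is uniformly bounded. Suppose that, for some $N$ and $c>0$, we have $\E_z\Lambda(Z_N)\leq\Lambda(z)-c$ outside a compact set. Then the chain has an invariant probability measure on $\Omega$.
\end{lemma}
\begin{proof}
For small $\theta>0$, Taylor expansion gives $\E_ze^{\theta\Lambda(Z_N)}\leq(1-\theta c/2)e^{\theta\Lambda(z)}+C$. Hence $\sup_n\E_ze^{\theta\Lambda(Z_n)}<\infty$. The time-averaged laws are tight in $\Omega$, and any limit point is invariant by the Feller property.
\end{proof}

To finish (i), let $X\in(0,1)$. Given $X$, let $\sigma$ equal $1$ with probability $1-X$, and $-1$ otherwise. For small $\delta$, consider the chain
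\[
X'=X+\delta H\sigma X(1-X),
\]
where $H$ is independent of $(X,\sigma)$. Take $\Lambda(x)=-\log\min\{x,1-x\}$. Its increments are bounded, and its mean increment tends to $-\E\log(1+\delta H)<0$ at both endpoints. Let $X$ have an invariant law, and set
\[
Y_0=X,\qquad Y_1=X+(1-w)\delta\sigma X(1-X),\qquad Y_2=X-w\delta\sigma X(1-X).
\]
Then $\Lin(\bm w)$ and $\Mix(\bm v)$ hold. Since $Y_1\neq Y_2$, the linear weights are unique. If $P_1=P_2$, then $\Mix(\bm w)$ would hold, contrary to Proposition~\ref{prop:gap}. Thus the mixture weights are also unique.

Only sufficiency in (iv) remains.

\section{The Planar Construction}
\label{app:plane}
Assume that $w<v<2w-w^2$. Call $\psi:\R^2\to\R$ \emph{admissible} if $\nabla\psi$ is Lipschitz and the eigenvalues of $\nabla^2\psi$ lie almost everywhere in a fixed compact subinterval of $(-1/(1-w),1/w)$. The \emph{chain of $\psi$} is
\[
Z_{n+1}=Z_n+H_n\nabla\psi(Z_n),
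\]
where the $H_n$ are independent and have the law \eqref{eq:H}. We call $H_n=1-w$ an \emph{up step} and $H_n=-w$ a \emph{down step}.

\subsection{Reduction to an Invariant Measure}
The following lemma uses the duality criterion of \citet{AC2011}.
\begin{lemma}
\label{lem:reduce}
Suppose that the chain of an admissible $\Psi$ has a compactly supported invariant law $P_0$ with $\int|\nabla\Psi|^2dP_0>0$. Then $(\bm w,\bm v)$ is $\Bary$-compatible, with a unique barycenter.
\end{lemma}
\begin{proof}
The functions $f_1=|z|^2/2+(1-w)\Psi$ and $f_2=|z|^2/2-w\Psi$ are strongly convex. Let $P_j$ be the image of $P_0$ under $\nabla f_j$. Invariance is exactly $\Mix(\bm v)$.

For any $\nu$ with a finite second moment, Fenchel's inequality gives
\[
\tfrac12W_2^2(\nu,P_j)\geq\int\big(\tfrac12|z|^2-f_j\big)d\nu+\int\big(\tfrac12|y|^2-f_j^*\big)dP_j,
\]
with equality if and only if $\nabla f_j$ carries $\nu$ to $P_j$. In the sum with weights $w$ and $1-w$, the integrals against $\nu$ cancel. Hence $P_0$ is a barycenter. It is the only one because $\nabla f_1$ is injective.

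Also, $W_2^2(P_0,P_2)=w^2\int|\nabla\Psi|^2dP_0>0$, so $P_1\neq P_2$. The mixture weights are therefore unique, and \eqref{eq:geo} shows that the barycentric weights are unique.
\end{proof}

\subsection{A Chain That Moves Downhill}
\begin{lemma}
\label{lem:down}
There are an admissible function $\psi(\zeta)=p\cdot\zeta+g(\zeta)$, with $g$ periodic under a full-rank lattice, a unit vector $e$, and an integer $N$ such that
\begin{equation}
\label{eq:down}
\inf_\zeta e\cdot\nabla\psi(\zeta)>0,\qquad\sup_\zeta\E_\zeta[p\cdot(Z_N-\zeta)]<0.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The potential.} Choose $0<a<1/(1-w)$ and $0<b<1/w$ so that
\[
\kappa=\log\frac1{1-v}\left(\frac1{\log(1+wa)}+\frac1{-\log(1-wb)}\right)\in(1,2).
\]
This is possible because $\kappa\to\log(1-v)/\log(1-w)\in(1,2)$ as $a$ and $b$ approach their upper limits. Let $s$ be the $2$-periodic function with
\[
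s(x)=\min\{b(x+1),-ax\}\ \text{ on }[-1,0],\qquad s(x)=0\ \text{ on }[0,1].
\]
Its integral is a staircase. Let $r:\R\to[-1,1]$ be smooth and periodic, and alternately equal to $-1$ and $1$ on intervals of length $\ell\geq2$. These \emph{plateaus} are separated by transitions shorter than $\min\{w,1-w\}$. We fix $\ell$ in Step~2.

Fix $\beta\in(1,2/\kappa)$. Let $\epsilon\to0$ along values with $1/\epsilon\in2\pi\mathbb Z$, and put $\eta=\epsilon^\beta$. All constants below are independent of $\epsilon$. For $\zeta=(x,y)$, define
\[
\psi(x,y)=\int_0^xs-2\eta x+\epsilon y+\eta\epsilon\sin(x/\epsilon)\,r(y/\epsilon).
\]
This is a periodic function plus $p\cdot\zeta$, where $p=(\overline s-2\eta,\epsilon)$ and $\overline s>0$ is the mean of $s$. Its Hessian is $\mathrm{diag}(s',0)+O(\eta/\epsilon)$, so it is admissible for small $\epsilon$. Moreover,
\begin{align*}
\psi_x&=s(x)-\eta\sigma,\qquad\text{where }\sigma=2-\cos(x/\epsilon)r(y/\epsilon)\in[1,3],\\
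\psi_y&=\epsilon+\eta\sin(x/\epsilon)r'(y/\epsilon)\in[\epsilon/2,2\epsilon].
\end{align*}
The first part of \eqref{eq:down} holds with $e=(0,1)$. A step from $x$ to $x'$ satisfies
\begin{equation}
\label{eq:step}
|x'-(x+Hs(x))|<3\eta.
\end{equation}
The map $x\mapsto x+Hs(x)$ is increasing and fixes $[0,1]+2\mathbb Z$ pointwise. In particular, it preserves $[-1,0]$.

\textbf{Step 2: Crossing the ridge and the valley.} Put $K=3/a+3/b+3$. We claim that $\gamma\in(0,1)$ and $\ell$ can be fixed so that, for small $\epsilon$, the following hold for every starting value of $y$:
\begin{itemize}
\item[(a)] From $|x|\leq K\eta$, some sequence of $O(1)$ steps leads to $x\leq-(3/a+\gamma/2)\eta$.
\item[(b)] From $|x+1|\leq K\eta$, some sequence of $O(1)$ steps leads to $x\leq-1+(1/b-\gamma/2)\eta$.
\end{itemize}
Write $y=\epsilon\vartheta$. Write $x=\eta\xi$ in case (a), and $x=-1+\eta\xi$ in case (b). As $\epsilon\to0$, the two step maps converge, uniformly for bounded $\xi$ and all $\vartheta$, to the Lipschitz maps
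\begin{align*}
S(\xi,\vartheta)&=\big(\xi-\alpha(\varphi(\xi)-\rho(\vartheta)),\ \vartheta\pm\alpha\big),\\
S'(\xi,\vartheta)&=\big(\xi+(1-\alpha)(\varphi(\xi)-\rho(\vartheta)),\ \vartheta\mp(1-\alpha)\big).
\end{align*}
The upper signs apply in case (a), and the other quantities are as follows:
\[
\begin{array}{c|ccccc}
&S&\alpha&\varphi(\xi)&\rho&\xi_*\\\hline
\text{(a)}&\text{up}&1-w&3+a\min\{\xi,0\}&1+r&-3/a\\
\text{(b)}&\text{down}&w&b\max\{\xi,0\}-1&1-r&1/b
\end{array}
\]
In both cases, $\varphi$ is nondecreasing, has its only zero at $\xi_*$, and has a Lipschitz constant $\lambda<1/\alpha$. The first coordinates of $S$ and $S'$ are therefore increasing in $\xi$. Since $\varphi(K)\geq2\geq\rho$, the map $S$ preserves $\{\xi\leq K\}$.

The iterates of $\xi\mapsto\xi-\alpha\varphi(\xi)$ starting from $K$ decrease to $\xi_*$. Given $\gamma$, choose $\ell$ so large that traversing a full plateau $\{\rho=0\}$ with $S$ takes $\xi\leq K$ to $\xi\leq\xi_*+\gamma$.

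Now apply $S$ until the first point beyond such a full plateau. This takes a bounded number of steps. If $\rho\geq\sqrt\gamma$ at that point, apply $S'$, which gives
\[
\xi\leq\xi_*+(1+\lambda)\gamma-(1-\alpha)\sqrt\gamma.
\]
Otherwise, the point lies in a transition. One more application of $S$ gives $\rho=2$ and $\xi\leq\xi_*+\gamma+\sqrt\gamma$. Then $S'$ gives
\[
\xi\leq\xi_*+(1+\lambda)(\gamma+\sqrt\gamma)-2(1-\alpha).
\]
For small $\gamma$, depending only on $a$, $b$, and $w$, both bounds are at most $\xi_*-\gamma$. The number of steps is bounded, so the true trajectory differs from the limiting one by $o(1)$, uniformly in the starting point. This proves the claim.

\textbf{Step 3: Descending one stair.} Define the following strips, with $x$ taken modulo $2$:
\[
R=\{-1-3\eta\leq x\leq3\eta\},\qquad A=\{-1-6\eta\leq x\leq-1-3\eta\}.
\]
From any point of $R$, we construct a path to $A$ in four stages. We stop as soon as $x\leq-1-3\eta$; by \eqref{eq:step}, the path is then in $A$.

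First, use (a), if necessary, to reach $x\leq-(3/a+\gamma/2)\eta$.

Second, take down steps until $x\leq-1+K\eta$. Each satisfies $x'\leq x-w(s(x)-3\eta)$. The right side is increasing in $x$ and has two linear pieces on $[-1,0]$. The right piece has slope $1+wa$ and fixed point $-3\eta/a$. The left piece has slope $1-wb$ and fixed point $-1+3\eta/b$. This stage therefore takes at most
\[
\frac{\log(1/\eta)}{\log(1+wa)}+\frac{\log(1/\eta)}{-\log(1-wb)}+O(1)
\]
steps.

Third, use (b). Fourth, take up steps. In this last stage, $\psi_x\leq-\min\{b\gamma/2,1\}\eta$, so $O(1)$ steps suffice.

The whole path has length $O(\log(1/\eta))$. By the definition of $\kappa$, it has probability at least $c\eta^\kappa$. Let $\mu$ be any invariant law of the chain on the torus, that is, modulo the period lattice. Summing the probabilities of being in $A$ over this time horizon gives
\begin{equation}
\label{eq:mass}
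\mu(A)\geq\frac{c\,\eta^\kappa}{\log(1/\eta)}\,\mu(R).
\end{equation}

\textbf{Step 4: The mean velocity.} Let $(V_x,V_y)=\int\E_\zeta[Z_1-\zeta]\,d\mu(\zeta)$. If $k$ is continuous and $k(x+2)=k(x)+1$, then $k(x)-x/2$ is periodic. Invariance gives
\begin{equation}
\label{eq:flux}
V_x=2\int\E_\zeta[k(x')-k(x)]\,d\mu(\zeta).
\end{equation}
We apply this identity to two functions, both equal to $0$ on $[-1,0]$.

First, take $k(x)=x$ on $[0,1]$. Outside $R$, the mean increment is $-\eta\sigma(v-w)\leq-\eta(v-w)$. On $R$, it is at most $3\eta$ by \eqref{eq:step}. Hence
\begin{equation}
\label{eq:v1}
V_x\leq2\eta\big(4\mu(R)-(v-w)\big).
\end{equation}

Second, since $\E H>0$, we can fix $\theta>0$ with $\sup_{\sigma\in[1,3]}\E e^{-\theta\sigma H}\leq1-c_0<1$. Take $k(x)=(e^{\theta x/\eta}-1)/(e^{\theta/\eta}-1)$ on $[0,1]$. On $[1,2]$, the function $k$ lies below the continuation of this formula. For $x\in[3\eta,1]$, the mean increment is therefore at most $-c_0e^{\theta(x-1)/\eta}$. This is negative, and it is at most $-c_0e^{-6\theta}$ on $A$. For $x\in[-1,3\eta]$, the increment is at most $k(6\eta)=O(e^{-\theta/\eta})$. Hence
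\begin{equation}
\label{eq:v2}
V_x\leq-c\,\mu(A)+O(e^{-\theta/\eta}).
\end{equation}

If $\mu(R)\leq(v-w)/8$, use \eqref{eq:v1} and $\kappa>1$. Otherwise, use \eqref{eq:mass} and \eqref{eq:v2}. In both cases, $V_x\leq-c\eta^\kappa/\log(1/\eta)$ for small $\epsilon$. Since $V_y\leq2\epsilon$ and $\beta\kappa<2$, we can fix $\epsilon$ so small that
\begin{equation}
\label{eq:neg}
p\cdot(V_x,V_y)\leq-\frac{c\,\epsilon^{\beta\kappa}}{\log(1/\epsilon)}+2\epsilon^2<0
\end{equation}
for every invariant law $\mu$.

\textbf{Step 5: A finite horizon.} Suppose that for each $N$ there is a point $\zeta_N$ with $\E_{\zeta_N}[p\cdot(Z_N-\zeta_N)]\geq0$. Average the laws of the first $N$ states on the torus. A subsequence of these averages converges to an invariant law with $p\cdot(V_x,V_y)\geq0$, which contradicts \eqref{eq:neg}. Thus, for some $N$, the continuous periodic function $\zeta\mapsto\E_\zeta[p\cdot(Z_N-\zeta)]$ is negative everywhere. This proves \eqref{eq:down}.
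\end{proof}

\subsection{From the Torus to a Disk}
We now wrap this potential around the summit of a hill. The chain will move downhill near the summit and uphill near the base.

Admissibility and \eqref{eq:down} persist under small changes of $p$ with $g$ fixed. Lattice directions are dense, so we may assume that $p$ is orthogonal to a nonzero period of $g$. Rotate, and replace $\psi(\zeta)$ with $|p|^{-2}\psi(|p|\zeta)$. These operations conjugate the chain and preserve the Hessian eigenvalues. Identifying $\R^2$ with $\mathbb C$, we obtain $p=1$ and $g(\zeta+ih)=g(\zeta)$ for some $h>0$. Also, $e\cdot p>0$, because $p$ is the mean of $\nabla\psi$.

Let $\delta=2\pi/(nh)$, with $n$ a large integer, and put $z=\exp(-\delta\zeta)$. Then $g(\zeta)$ is a well-defined function of $z\neq0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/8]$, and equal to $0$ on $[1/4,\infty)$. Let $U$ satisfy $U'(t)=-\max\{\min\{t,1-t\},0\}$. Define
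\[
\Psi(z)=\delta U(|z|)+\delta^2\chi(|z|)|z|^2g(\zeta),
\]
extended continuously to $z=0$. The constants below are independent of $\delta$.

\textbf{Admissibility.} Write gradients as complex numbers. The gradient of $z\mapsto g(\zeta)$ is $-\nabla g(\zeta)/(\delta\bar z)$. With $\widetilde\chi(t)=2\chi(t)+t\chi'(t)$, we obtain, for $0<|z|\leq1/2$,
\begin{equation}
\label{eq:grad}
\nabla\Psi(z)=-\delta z\big[1+\chi(|z|)\nabla g(\zeta)-\delta\widetilde\chi(|z|)g(\zeta)\big].
\end{equation}
Since $d\zeta=-dz/(\delta z)$, the Hessian there is $\chi\,Q(\nabla^2g)Q^{-1}+O(\delta)$ almost everywhere, where $Q$ is rotation by $\arg z$. For $|z|\geq1/4$, the Hessian is $O(\delta)$. The gradient extends continuously by $0$ at the origin. Because $0\leq\chi\leq1$ and the admissible interval contains $0$, the function $\Psi$ is admissible for small $\delta$.

\textbf{No critical points.} Let $\Omega=\{0<|z|<1\}$. The inner product of the bracket in \eqref{eq:grad} with $e$ is
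\[
(1-\chi)\,e\cdot p+\chi\,e\cdot\nabla\psi+O(\delta)>0.
\]
For $1/2\leq|z|<1$, we have $\nabla\Psi=-\delta(1-|z|)z/|z|$. Thus $\nabla\Psi\neq0$ on $\Omega$.

\textbf{An invariant law.} We have $|\nabla\Psi(z)|\leq C\delta\min\{|z|,1-|z|\}$ on $\Omega$. For small $\delta$, the chain of $\Psi$ therefore stays in $\Omega$, and
\[
\Lambda(z)=-\log\min\{|z|,1-|z|\}
\]
has bounded increments.

Near the unit circle, each step multiplies $1-|z|$ by $1+\delta H$. The mean $N$-step increment of $\Lambda$ is $-N\E\log(1+\delta H)<0$.

Near the origin, $\Lambda=\delta\operatorname{Re}\zeta$. By \eqref{eq:grad}, a step lifts to
\[
\zeta'=\zeta-\delta^{-1}\log\big(1-\delta H[\nabla\psi(\zeta)-2\delta g(\zeta)]\big)=\zeta+H\nabla\psi(\zeta)+O(\delta).
\]
Over $N$ steps, the lifted chain stays within $O(\delta)$ of the chain of $\psi$. By \eqref{eq:down}, the mean $N$-step increment of $\Lambda$ is at most $\delta(-c+O(\delta))<0$.

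Lemma~\ref{lem:drift} now gives an invariant probability measure $P_0$ on $\Omega$. Since $\nabla\Psi\neq0$ there, Lemma~\ref{lem:reduce} applies. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem~\ref{thm:bias} and Corollary~\ref{cor:mmscm}}
\label{app:bias}
By ergodicity, the joint empirical pre-treatment law converges weakly almost surely. On a compact space, this implies convergence of moments and Wasserstein distances. If $\bm u$ is the true weight vector, Lemma~\ref{lem:glue} shows that the estimator \eqref{eq:tau} satisfies
\begin{equation}
\label{eq:biasbd}
|\E\widehat\tau-\tau|\leq\tfrac12\E\|\widehat{\bm u}-\bm u\|_1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\textbf{A known model.} For $\Lin$, minimize the mean squared residual. For $\Mix$, minimize \eqref{eq:mm} with all multi-indices and $\omega_\gamma=2^{-|\gamma|}$. For $\Bary$, minimize
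\[
\sum_ju_jW_2^2(\widehat P_0,\widehat P_j)-\min_\nu\sum_ju_jW_2^2(\nu,\widehat P_j).
\]
Each criterion converges almost surely, uniformly on $\Delta^J$, to a continuous nonnegative function whose only zero is the true weight vector. The minimizers are consistent, and \eqref{eq:biasbd} gives zero asymptotic bias.

\textbf{Upper bounds.} The estimator $[Y^I_{0,T}]_1-1/2$ always has bias at most $1/2$. Let $J=2$, so that uniqueness of the weights gives $P_1\neq P_2$. For $d=1$, identity \eqref{eq:area} shows that \eqref{eq:w1} is consistent under both distributional models.

For $d\geq2$, under $\Bary(w,1-w)$, identity \eqref{eq:geo} gives $\widehat w\to w$. Hence $\limsup|\widehat u-w|\leq1/8$.

Under $\Mix(v,1-v)$, let $\lambda_j=W_2(P_0,P_j)/W_2(P_1,P_2)$. Mixing the identity coupling with an optimal coupling of $P_1$ and $P_2$ gives $\lambda_2^2\leq v\leq1-\lambda_1^2$. The statistic \eqref{eq:w2} converges to the midpoint of this interval. Since $\lambda_1+\lambda_2\geq1$, the interval has length at most $1/2$. Thus the limit of $\widehat w$ is within $1/4$ of $v$. Because $\widehat v\to v$, we obtain $\limsup|\widehat u-v|\leq1/8$.

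In both cases, \eqref{eq:biasbd} and the reverse Fatou lemma bound the asymptotic bias by $1/8$.

\textbf{Lower bounds.} Take a compatible pair $(\bm w,\bm v)$. Draw the pre-treatment periods independently from the corresponding example. In period $T$, set $Y^I_{0,T}=0$. For $j\geq1$, set $Y^N_{j,T}=y_j$, where $y_j=(1,0,\dots,0)$ if $w_j>v_j$, and $y_j=0$ otherwise.

We complete this process in two ways. In the first, $Y^N_{0,T}=\sum_jw_jy_j$. This process belongs to $\mathcal P_\Bary$ or $\mathcal P_\Lin$, according to the type of compatibility. In the second, $Y^N_{0,T}$ has law $\sum_jv_j\delta_{y_j}$. This process belongs to $\mathcal P_\Mix$.

The observations have the same law under both processes, and the treatment effects differ by $\|\bm w-\bm v\|_1/2$. Every estimator therefore has asymptotic bias at least $\|\bm w-\bm v\|_1/4$ under one of them.

By Theorem~\ref{thm:main}(i), we can let interior vectors $\bm w$ and $\bm v$ approach different vertices, which gives the bound $1/2$ for $\mathcal P_\Mix\cup\mathcal P_\Lin$. Part (ii) gives the same bound for $\mathcal P_\Mix\cup\mathcal P_\Bary$ when $J\geq3$. For $J=2$ and $d\geq2$, part (iv) allows $w=1/2$ and $v\uparrow3/4$, which gives $1/8$.
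\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mmscm}]
Draw the periods independently from the example in Theorem~\ref{thm:main}(i). The solutions in $\R^J$ of the first $G$ population moment equations form a decreasing sequence of nonempty affine spaces. This sequence is eventually constant. Moments determine a law on $[0,1]$, so for large $G$ the only solution in $\Delta^J$ is $\bm v$. Uniform convergence of \eqref{eq:mm} gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abadie and Gardeazabal(2003)]{AG2003}
A. Abadie and J. Gardeazabal. The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review}, 93(1):113--132, 2003.

\bibitem[Abadie et~al.(2010)]{ADH2010}
A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association}, 105(490):493--505, 2010.

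\bibitem[Agueh and Carlier(2011)]{AC2011}
M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem[Eichhorn et~al.(2002)]{Eichhorn2002}
R. Eichhorn, P. Reimann, and P. H\"anggi. Brownian motion exhibiting absolute negative mobility. \emph{Physical Review Letters}, 88:190601, 2002.

\bibitem[Ferman and Pinto(2021)]{FP2021}
B. Ferman and C. Pinto. Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics}, 12(4):1197--1221, 2021.

\bibitem[Fry(2024)]{Fry2024}
J. Fry. A method of moments approach to asymptotically unbiased synthetic controls, 2024. arXiv:2312.01209.

\bibitem[Gunsilius(2023)]{Gunsilius2023}
F. F. Gunsilius. Distributional synthetic controls. \emph{Econometrica}, 91(3):1105--1117, 2023. Longer version at arXiv:2001.06118.

\bibitem[Gunsilius et~al.(2024)]{GHL2024}
F. Gunsilius, M. H. Hsieh, and M. J. Lee. Tangential Wasserstein projections. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2207.14727.

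\bibitem[Kato and Ohda(2023)]{KO2023}
M. Kato and A. Ohda. Asymptotically unbiased synthetic control methods by moment matching, 2023. arXiv:2307.11127.

\bibitem[Kesten(1973)]{Kesten1973}
H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem[Lichtendahl et~al.(2013)]{Lichtendahl2013}
K. C. Lichtendahl, Y. Grushka-Cockayne, and R. L. Winkler. Is it better to average probabilities or quantiles? \emph{Management Science}, 59(7):1594--1611, 2013.

\bibitem[Liu(2026)]{Liu2026}
X. Liu. Recovering counterfactual distributions via Wasserstein GANs, 2026. arXiv:2601.17296.

\bibitem[McCann(1997)]{McCann1997}
R. J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128(1):153--179, 1997.

\bibitem[Meyn and Tweedie(2009)]{MT2009}
S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

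\bibitem[Shi et~al.(2022)]{Shi2022}
C. Shi, D. Sridhar, V. Misra, and D. Blei. On the assumptions of synthetic control methods. In \emph{AISTATS}, pp.~7163--7175, 2022.
\end{thebibliography}
\end{document}
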